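\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Rr}{\mathbb R}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cc}{\mathcal C}
\newcommand{\cd}{\mathcal D}
\newcommand{\ce}{\mathcal E}
\newcommand{\cg}{\mathcal G}
\newcommand{\cj}{\mathcal J}
\newcommand{\cn}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\sL}{\mathsf L}
\newcommand{\sM}{\mathsf M}
\newcommand{\D}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Limit distribution and bootstrap consistency of the maximum likelihood estimator for generalized lambda models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized lambda models emulate the response distribution of a stochastic simulator. Zhu and Sudret showed that their maximum conditional likelihood estimator is consistent, and left its limit distribution and the validity of the bootstrap open. In this paper, we first prove a sub-Gaussian error bound at the rate $N^{-1/2}$, for every sample size $N$ and all values of the shape parameters. We then find the limit distribution at every identifiable interior parameter for which neither shape function has maximum exactly one. The Fisher information may be infinite, and in general the limit couples a Gaussian vector with a linear program over a Poisson process. We show that the bootstrap is consistent if and only if the endpoints of the support satisfy an explicit second-order condition, in which case the limit is normal. All bell-shaped models satisfy this condition. An example shows that the excluded value is a true exception.
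\end{abstract}

\section{Introduction}

Many computer models in engineering, finance, and epidemiology return a different value each time they are run with the same input. When such a \emph{stochastic simulator} is expensive, its response distribution is replaced by an emulator fitted to a limited number of runs. The predictions then carry a statistical error, which one would like to assess from the runs at hand.

The \emph{generalized lambda model} (GLaM) of Zhu and Sudret \cite{ZS20,ZS21} is an emulator of this kind. It describes the response by a generalized lambda distribution (GLD) whose four parameters depend on the input through polynomial chaos expansions (PCEs). Theorem~1 of \cite{ZS21} states that the maximum conditional likelihood estimator of the coefficients is strongly consistent. That paper also displays bootstrap predictions, and names asymptotic normality and bootstrap consistency as open questions. GLaMs have since been used in reliability analysis \cite{Pires} and multifidelity modeling \cite{MF}, but we know of no published answer to these questions. The difficulty is that the support of a GLD moves with its parameters.

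Earlier work on moving supports falls into three groups. The first concerns \emph{consistency}. B\"ucher, Segers, and Staud \cite{BSS} prove it for distributional regression with fixed designs. Reverbel and Segers \cite{RS} dispense with compactness and obtain normality in Fr\'echet regression, where the support is fixed, and leave moving supports to future work.

The second group concerns densities that \emph{vanish at the endpoint}. B\"ucher and Segers \cite{BS} prove normality under conditions that include differentiability in quadratic mean; for a GLD, this requires shape parameters below $1/2$. Woodroofe \cite{Woodroofe} and Smith \cite{Smith85} also treat infinite information, without covariates. The endpoint is then estimated at a faster rate, and the other parameters remain asymptotically normal.

The third group concerns \emph{boundary regression}. Smith \cite{Smith94} and Knight \cite{Knight} study linear programming estimators when the tail exponent does not depend on the input. Hirano and Porter \cite{HP} and Chernozhukov and Hong \cite{CH} develop likelihood theory for densities with a jump. In \cite{CH}, which is the closest to our work, the parameter is split from the outset into a boundary part with a Poisson-type limit and a regular part with a normal limit.

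A GLaM may pass through all these regimes as the input varies. Moreover, its endpoints are nonlinear functions of the coefficients, and their derivative need not have constant rank. A split into boundary and regular parameters may therefore not exist. In the present paper, we show that the Poisson part can then enter the limit at the scale $N^{-1/2}$, and that the bootstrap fails exactly when it does. We also strengthen the consistency theorem of \cite{ZS21} to an exponential inequality, and correct its identifiability condition.

Sections~\ref{sec:GLD} and~\ref{sec:PCE} collect the facts we need on GLDs and PCEs. Section~\ref{sec:GLaM} states the results, Section~\ref{sec:ex} applies them to three examples, and Section~\ref{sec:concl} discusses what remains open. All proofs are in the appendix.

\section{Generalized lambda distributions}\label{sec:GLD}

\subsection{Formulation}
We use the family of Freimer et al.\ \cite{FKML}, with $\theta=(m,\eta,a,b)=(\lambda_1,\log\lambda_2,\lambda_3,\lambda_4)\in\Rr^4$. Its quantile function and density are
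\begin{equation}\label{eq:GLD}
\begin{split}
Q(u;\theta)&=m+e^{-\eta}\left(\frac{u^a-1}{a}-\frac{(1-u)^b-1}{b}\right),\\
f_\theta(Q(u;\theta))&=\frac1{Q'(u;\theta)}=\frac{e^\eta}{u^{a-1}+(1-u)^{b-1}},
\end{split}
\end{equation}
with the usual limits for $a=0$ or $b=0$. We call $u$ the \emph{level} of $y=Q(u;\theta)$. The density is extended by continuity to finite endpoints, and it is zero outside the support.

\subsection{Properties}
Changing the sign of the variable replaces $(m,\eta,a,b)$ by $(-m,\eta,b,a)$, so it suffices to describe the lower tail. The lower endpoint is finite exactly when $a>0$, and it then equals $m-e^{-\eta}/a$. The density there is $0$ for $a<1$, $e^\eta/2$ for $a=1$, and $e^\eta$ for $a>1$. As in \cite{ZS21}, we call a GLD \emph{bell-shaped} if $a,b<1$.

\begin{lemma}\label{lem:id}
If $\theta\ne\theta'$ give the same distribution, their shape pairs are either $(1,1)$ and $(2,2)$, or $(2,3)$ and $(3,2)$.
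\end{lemma}

The first case is the uniform distribution. The second case also occurs, since $u+(1-u)^2=u^2+(1-u)$: the parameters $(m,\eta,2,3)$ and $(m-e^{-\eta}/6,\eta,3,2)$ give the same nonuniform distribution. Hence excluding uniform responses, as \cite[Theorem~1]{ZS21} does, is not quite enough for consistency.

\section{Polynomial chaos expansions}\label{sec:PCE}

Let the input $X\in\Rr^M$ have distribution $P_X$ with support $\cd$. Each component of $\theta$ is expanded on a fixed finite set of linearly independent polynomials. With all $d$ coefficients gathered in $c\in\Rr^d$, this gives
\[
\theta_c(x)=\bigl(m_c(x),\eta_c(x),a_c(x),b_c(x)\bigr),
\]
which is polynomial in $x$ and linear in $c$. Orthogonality of the bases plays no role below. We shall often use the fact that a real-analytic function on $\Rr^M$ either vanishes identically or is nonzero almost everywhere.

\section{Generalized lambda models}\label{sec:GLaM}

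\subsection{Estimation of the model parameters}
A GLaM has conditional density $q_c(x,y)=f_{\theta_c(x)}(y)$. We observe independent copies $\xi_1,\dots,\xi_N$ of $\xi=(X,Y)$, whose law $P$ follows the model with coefficients $c_0$. The subscript $0$ stands for $c_0$. Put
\[
l_c=\log q_c,\qquad \sL(c)=\sum_{i=1}^N l_c(\xi_i),\qquad
H(c)^2=\iint(\sqrt{q_c}-\sqrt{q_0})^2\,\D y\,\D P_X .
\]
The supremum of $\sL$ over the search space $\cc$ need not be attained, because the endpoint density is discontinuous at $a=1$. We therefore let $\hat c$ be any measurable point of $\cc$ with
\begin{equation}\label{eq:MLE}
\sL(\hat c)\ge\sup_{\cc}\sL-r_N,
\end{equation}
where $0\le r_N\le1$ and $r_N\to0$. Exact maximizers are included. Consider the following conditions, of which the first three are those of \cite{ZS21}.
\begin{enumerate}[label=(\roman*)]
\item $P_X$ has a Lebesgue density.
\item $\cd$ is compact.
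\item $\cc$ is a compact set containing $c_0$.
\item The function $(a_0,b_0)$ is not identically equal to $(1,1)$, $(2,2)$, $(2,3)$, or $(3,2)$.
\end{enumerate}

\begin{theorem}\label{thm:rate}
Assume (i)--(iii). The set $\cc_0=\{c\in\cc:H(c)=0\}$ has at most two points, and there are $C,\kappa>0$ such that
\begin{equation}\label{eq:exp}
\Pp\bigl(H(\hat c)+\dist(\hat c,\cc_0)>t\bigr)\le Ce^{-\kappa Nt^2}\qquad\text{for all }N\ge1,\ t>0 .
\end{equation}
Under (iv), $\cc_0=\{c_0\}$. If moreover $P_X(a_0\ge\gamma)>0$ for some $\gamma\in[1/2,1]$, then the fitted lower endpoint has error $O_P(N^{-\gamma})$, uniformly on $\{x\in\cd:a_0(x)\ge1/4\}$. The same holds for the upper endpoint with $b_0$ in place of $a_0$.
\end{theorem}

Under (i)--(iv), it follows that $|\hat c-c_0|=O(\sqrt{\log N/N})$ almost surely and that every moment of $\sqrt N|\hat c-c_0|$ is bounded.

\subsection{Limit distribution}
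The limit depends on how the endpoints move. We index them by the compact set
\[
\ce=\{(-,x):x\in\cd,\ a_0(x)\ge\tfrac14\}\cup\{(+,x):x\in\cd,\ b_0(x)\ge\tfrac14\},
\]
whose two parts we call \emph{sides}. The cutoff $1/4$ only keeps the endpoints bounded. Let $\mu$ be the measure on $\ce$ that equals $P_X$ on each side. Let $\alpha$ be $a_0$ on the lower side and $b_0$ on the upper side. For $c$ near $c_0$, set
\[
B_c(-,x)=m_c(x)-\frac{e^{-\eta_c(x)}}{a_c(x)},\qquad B_c(+,x)=-m_c(x)-\frac{e^{-\eta_c(x)}}{b_c(x)} .
\]
On either side, an increase of $B_c$ moves the endpoint inward. Dots denote derivatives in $c$, taken at $c_0$ unless a subscript says otherwise. For instance,
\begin{equation}\label{eq:Bdot}
\dot Bv=m_v+e^{-\eta_0}\,\frac{a_0\eta_v+a_v}{a_0^2}\qquad\text{on the lower side.}
\end{equation}

Define the linear space
\[
V=\Bigl\{v\in\Rr^d:\int_\ce\int_0^1(\dot Bv)^2u^{-2\alpha}\,\D u\,\D\mu<\infty\Bigr\}.
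\]
It equals $\Rr^d$ if $a_0,b_0<1/2$ on $\cd$. A side with $\mu(\alpha\ge1/2)>0$ imposes the constraint $\dot Bv=0$ on that whole side. Let $\dot l_V$ be the orthogonal projection of the score $\dot l$ onto $V$, and put
\[
I=\Ee[\dot l_V\dot l_V^T],\qquad Z_N=N^{-1/2}\sum_{i=1}^N\dot l_V(\xi_i).
\]
By Lemma~\ref{lem:score}, $I$ is finite and positive definite on $V$. We write $\Sigma$ for its Moore--Penrose inverse. We now add one condition.
\begin{enumerate}[label=(\roman*),start=5]
\item $c_0$ is interior to $\cc$, the expansion of $\eta$ contains the constants, $\max_\cd a_0\ne1$, and $\max_\cd b_0\ne1$.
\end{enumerate}

Call a side a \emph{jump side} if $\alpha>1$ somewhere on it, and let $\cj$ be the union of the jump sides. Let $\nu$ be the measure whose $\mu$-density is the value of $q_0$ at the endpoint, and write $\nu(g)=\int g\,\D\nu$. Under (v), $\D\nu=e^{\eta_0}1_{\{\alpha>1\}}\D\mu$. The first- and second-order motions of the jump sides are
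\[
\cR=\{\dot Bw|_\cj:w\in\Rr^d\},\qquad S(v)=\tfrac12\ddot B[v,v]\big|_\cj\quad(v\in V).
\]
For a set of points $\Pi\subset\cj\times[0,\infty)$, consider the linear program
\begin{equation}\label{eq:LP}
\Psi_\Pi(v)=\sup\bigl\{\nu(g):g\in S(v)+\cR,\ g(e)\le t\text{ for all }(e,t)\in\Pi\bigr\}.
\end{equation}
Its value is $0$ if $\cj$ is empty. It measures the likelihood gained by pushing the endpoints against the extreme observations, once the coefficients have moved by $v/\sqrt N$.

\begin{theorem}\label{thm:limit}
Assume (i)--(v). Let $Z\sim\cn(0,I)$, and let $\Pi$ be an independent Poisson process on $\cj\times[0,\infty)$ with intensity $\nu(\D e)\,\D t$. Then
\begin{equation}\label{eq:limit}
\sqrt N(\hat c-c_0)\xrightarrow{d}\argmax_{v\in V}\Bigl\{Z^Tv-\tfrac12v^TIv+\Psi_\Pi(v)\Bigr\}.
\end{equation}
Almost surely, the maximizer exists, is unique, and is nonzero. In particular, the rate $N^{-1/2}$ in \eqref{eq:exp} is exact.
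\end{theorem}

\subsection{Asymptotic normality and the bootstrap}
Let $(W_1,\dots,W_N)$ be multinomial with $N$ trials and equal probabilities, independent of the data. The bootstrap estimator $\hat c^*$ is defined by \eqref{eq:MLE} with the criterion $\sum_{W_i\ge1}W_il_c(\xi_i)$. The bootstrap is \emph{consistent} if the bounded Lipschitz distance between the law of $\sqrt N(\hat c^*-\hat c)$ given the data and the law of $\sqrt N(\hat c-c_0)$ tends to zero in probability.

We call $c_0$ \emph{flat} if $S(v)\in\cR$ for every $v\in V$. This means that the second-order motion of the jump sides along $V$ can be undone by a first-order correction.

\begin{theorem}\label{thm:boot}
Under (i)--(v), the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $c_0$ is flat.
\item $\sqrt N(\hat c-c_0)=\Sigma Z_N+o_P(1)$.
\item The bootstrap is consistent.
\end{enumerate}
When they hold, $\sqrt N(\hat c-c_0)$ converges to $\cn(0,\Sigma)$ in distribution and with all moments.
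\end{theorem}

\begin{proposition}\label{prop:flat}
Under (i)--(v), $c_0$ is flat in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The response is bell-shaped for every $x\in\cd$.
\item Each of $\eta_0$, $a_0$, $b_0$ has the largest total degree that its expansion allows, all constants having degree zero.
\end{enumerate}
\end{proposition}

Let $\chi(c)$ be a differentiable prediction, such as a conditional quantile or the density at an interior point of the support. If $c_0$ is flat and $\dot\chi^T\Sigma\dot\chi>0$, the delta method shows that bootstrap percentile intervals for $\chi(c_0)$ are asymptotically exact. If $c_0$ is not flat, the limit \eqref{eq:limit} can still be estimated by subsampling \cite{PR}, which requires only a limit law at a known rate.

\section{Application examples}\label{sec:ex}

In all three examples, $X$ is uniform on $[-1,1]$ and $c_0$ is interior to the compact set $\cc$.

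\subsection{Example 1: a bell-shaped response with infinite information}
Take the basis $\{1,x\}$ for all four components, and let $\theta_0(x)=(0,x,\frac12+\frac x4,0)$. By \eqref{eq:Bdot}, $v\in V$ exactly when $m_v=0$, $\eta_v$ is constant, and $a_v=-a_0\eta_v$. The eight coefficients thus have a normal limit of rank three, and the bootstrap is consistent. By \eqref{eq:fast} below, the location function is estimated with error $O_P(N^{-\gamma})$ for every $\gamma<3/4$.

\subsection{Example 2: an oversized basis}
Keep these bases, and let $\theta_0=(0,0,2,0)$. The lower side is the only jump side, and $\cR$ consists of the affine functions. For the direction with $\theta_v(x)=(0,x,-2x,0)$,
\[
B_{c_0+tv}(-,x)=-\frac{e^{-tx}}{2(1-tx)}=-\frac12-\frac{t^2x^2}4+O(t^3).
\]
Thus $v\in V$ and $S(v)=-x^2/4\notin\cR$, so the bootstrap is inconsistent. If the same simulator is fitted with constant expansions, the bootstrap is consistent by Proposition~\ref{prop:flat}(b).

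\subsection{Example 3: the critical shape}
The restriction on the shapes in (v) cannot be dropped, and normality for bell-shaped models does not extend to $a_0=1$.

\begin{proposition}\label{prop:crit}
Let all four expansions be constant, with $c=\theta$ and $c_0=(0,0,1,0)$. Put $\sigma^2=\Sigma_{33}>0$, and let $\zeta$ be standard normal. Then
\[
\sqrt N(a_{\hat c}-1)\xrightarrow{d}\sigma\zeta\,1\{\zeta\notin(-\sqrt{2\log2},0)\}.
\]
The limit has an atom of mass about $0.38$ at zero.
\end{proposition}

\section{Conclusions}\label{sec:concl}

The maximum likelihood estimator of a well-specified GLaM converges at the rate $N^{-1/2}$ with Gaussian tails, whatever the shape of the response. Under (i)--(v), its limit is \eqref{eq:limit}, and flatness decides whether the bootstrap is valid. In particular, the bootstrap proposed in \cite{ZS21} is justified for bell-shaped models, even when the Fisher information is infinite.

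Apart from Example~3, we have not found the limit when a shape function has maximum exactly one. The constants in \eqref{eq:exp} depend on $c_0$, $\cc$, $P_X$, and the bases. Like the theorem of \cite{ZS21}, our results assume independent inputs, fixed bases, and a correct model. Latin hypercube designs, data-driven truncation, and misspecification require further work.

\appendix
\section{Appendix}

The positive constants $C$ and $\kappa$ may change from line to line, and $\asymp$ means that a ratio lies between two such constants. Let $\Theta$ be a compact set containing all $\theta_c(x)$, $c\in\cc$, $x\in\cd$, and their reflections. Arguments are written for the lower side; the upper side follows by reflection. We put $\bar a=\min(a,1)$ and $Pg=\int g\,\D P$. All suprema are over jointly Borel families, so they are measurable after completion.

\subsection{Identifiability}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
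Put $A=e^{-\eta}$ and $A'=e^{-\eta'}$. Equality of the derivatives $Q'$ reads
\[
g(u):=Au^{a-1}-A'u^{a'-1}=A'(1-u)^{b'-1}-A(1-u)^{b-1}.
\]
If $g\equiv0$, the scales and shapes agree, and then so do the locations. Otherwise, the right side is analytic at $0$ and the left side is analytic at $1$, which forces all four exponents to be nonnegative integers. So $g$ is a polynomial with at most two nonzero Taylor coefficients at $1$, and $g(0)=A'-A=-g(1)$.

Suppose $A\ne A'$. Then $g$ is nonconstant and $g(0)\ne0$. After exchanging $\theta$ and $\theta'$ if necessary, $g=A-A'u^n$ with $n\ge1$. This has $n+1$ nonzero coefficients at $1$, so $n=1$. From $g(0)=A$ we get $A'=2A$ and $g=A'(1-u)-A$. The shapes are $(1,1)$ and $(2,2)$.

Suppose $A=A'$. Then $g(0)=0$ and $g'(0)=A(b-b')\ne0$, so we may take $g=A(u-u^n)$ with $n\ge2$. This has $n$ nonzero coefficients at $1$, so $n=2$ and $g=A(1-u)-A(1-u)^2$. The shapes are $(2,3)$ and $(3,2)$.
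\end{proof}

Now let $c\ne c_0$ and $H(c)=0$. For $P_X$-almost every $x$, the parameters $\theta_c(x)$ and $\theta_0(x)$ differ and give the same law. The polynomial $(a_0,b_0)$ therefore takes one of the four exceptional values on a set of positive measure, and so it is constant. The shapes of $\theta_c$ are then determined, hence also its scale and location. This proves the statements on $\cc_0$ in Theorem~\ref{thm:rate}.

\subsection{Local behavior of the density}

Let $\theta\in\Theta$, $0<u\le1/2$, and $y=Q(u;\theta)$. We separate the motion of the endpoint from the other effects of the parameter, in two overlapping cases.
\begin{itemize}
\item In the \emph{edge case}, $a\ge1/5$, we put $B(\theta)=m-e^{-\eta}/a$ and $z=y-B(\theta)$.
\item In the \emph{regular case}, $a\le1/4$, we put $B\equiv0$ and consider only $t=0$ and $j=0$ below.
\end{itemize}
Define $\Lambda(t,\theta')=\log f_{\theta'}(y-t+B(\theta')-B(\theta))$, and let $u'$ be the level of this argument under $\theta'$. Then
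\begin{equation}\label{eq:split}
\log f_{\theta'}(y)=\Lambda\bigl(B(\theta')-B(\theta),\theta'\bigr).
\end{equation}
We write $\nabla$ for derivatives with respect to the four parameters.

\begin{lemma}\label{lem:local}
We have $\kappa u^C\le f_\theta(y)\le C$, and $z\asymp uQ'\asymp u^{\bar a}$ in the edge case. There is $\kappa_0>0$ such that the following holds whenever $|\theta'-\theta|\le\kappa_0u^{2/5}$.
\begin{enumerate}[label=(\alph*)]
\item $|\partial_t^j\nabla^n\Lambda(t,\theta')|\le Cz^{-j}u^{-2n/5}$ for $1\le j+n\le2$ and $|t|\le\kappa_0z$.
\item In the edge case, for $-\kappa_0\le t<z$,
\[
u'/u\asymp(1-t/z)^{1/\bar a'},\qquad \Lambda(t,\theta')-\Lambda(0,\theta')=(1/\bar a'-1)\log(1-t/z)+O(1).
\]
\item If in (b) also $a\le3/4$ and $u\le\kappa_0$, then $|\Lambda(t,\theta')-\Lambda(0,\theta')|\ge\kappa|\log(1-t/z)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For levels up to $3/4$ and parameters near $\Theta$, \eqref{eq:GLD} gives
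\begin{equation}\label{eq:Q1}
Q'\asymp u^{\bar a-1},\qquad |(u\partial_u)^j\nabla^nQ'|\le C|\log u|^nQ'\quad(j+n\le2).
\end{equation}
This yields the bounds on $f_\theta$. Put $\tilde Q=Q-B$. In the edge case, $\tilde Q=\int_0^uQ'\asymp uQ'$ and $|\nabla^n\tilde Q|\le C|\log u|^nuQ'$. In the regular case, nearby shapes are at most $1/3$, and integration from $u$ to $3/4$ gives $|\nabla^nQ|\le C|\log u|^{n+1}u^{\min(a,0)}$. In both cases,
\begin{equation}\label{eq:Q2}
|\nabla^n\tilde Q|\le Cu^{3/5}Q'\qquad(n=1,2).
\end{equation}
The level $u'$ solves $\tilde Q(u';\theta')=\tilde Q(u;\theta)-t$. Therefore
\begin{equation}\label{eq:level}
\nabla\log u'=-\frac{\nabla\tilde Q}{u'Q'}=O(u'^{-2/5}),\qquad -\partial_t\log u'=\frac1{u'Q'}\asymp\frac1{z-t}.
\end{equation}
Integrate these equations first from $\theta$ to $\theta'$ and then in $t$. For small $\kappa_0$, the level exists and lies in $[3u/4,5u/4]$ at $t=0$, and in $[u/2,3u/2]$ on the range of (a). On the range of (b) it is at most $5u/4+C\kappa_0\le3/4$, because the density is bounded.

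Now differentiate $\Lambda=-\log Q'(u';\theta')$ once or twice. By \eqref{eq:Q1}--\eqref{eq:level}, each $\nabla$ costs at most a factor $Cu^{-2/5}$ and each $\partial_t$ at most a factor $C/z$. This is (a). Part (b) follows from $u'^{\bar a'}\asymp z-t$ and $\Lambda=(1-\bar a')\log u'+O(1)$. In (c), $a'\le4/5$ and $u'$ is small, so $-Q''\ge\kappa Q'/u'$. Hence $-\partial_t\Lambda=-Q''/Q'^2\ge\kappa/(z-t)$, and we integrate in $t$.
\end{proof}

From now on we attach three quantities $u,e,z$ to an observation $\xi$. Its true level $U$ is uniform and independent of $X$. Put $u=\min(U,1-U)$, and put $e=(-,X)$ if $U\le1/2$ and $e=(+,X)$ otherwise. If $e\in\ce$, we use the edge case, and $z\asymp u^{\bar\alpha(e)}$ is the distance from $Y$ to the true endpoint. If $e\notin\ce$, we use the regular case and read every term containing $1/z$ as zero.

\subsection{Rate of convergence}

Put $\varphi(t)=\min(t^2,|t|^{1/2})$ and
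\[
\rho_e(t)=\int_0^1\min(1,t^2u^{-2\bar\alpha(e)})\,\D u,\qquad \omega(h)^2=|h|^2+\int_\ce\rho_e(\dot Bh(e))\,\mu(\D e).
\]
We have $\rho_e(s+t)\le2\rho_e(s)+2\rho_e(t)$ and $\varphi(s+t)\le4\varphi(s)+4\varphi(t)$. For $|t|\le1$, splitting the integrals at $u=|t|^{1/\bar\alpha}$ and using $\bar\alpha\le1$ gives
\begin{equation}\label{eq:rho}
|t|^{1/\bar\alpha}\le\rho_e(t)\le2|t|,\qquad\int_0^1\varphi(tu^{-\bar\alpha})\,\D u\le2\rho_e(t).
\end{equation}
As in \cite{vdG,ZS21}, we work with $g_c=\log\frac{q_c+q_0}{2q_0}$ on $\{q_0>0\}$.

\begin{lemma}\label{lem:hell}
Assume (i)--(iii). The following holds for small $|h|$ and small $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item $\omega(h)\le CH(c_0+h)$.
\item The function
\[
E_\delta=\delta u^{-9/20}+z^{-1}\Bigl(\delta^2+\sup_{\omega(h)\le\delta}|\dot Bh(e)|\Bigr)
\]
satisfies $P\varphi(E_\delta)\le C\delta^2$, and $|g_{c_0+h}|\le C\log(1+E_\delta)$ whenever $\omega(h)\le\delta$.
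\item If $\omega(h_N)=O(N^{-1/2})$, then $\dist(\sqrt Nh_N,V)\to0$. On a side with $\mu(\alpha\ge\gamma)>0$, where $\gamma\in[1/2,1]$,
\begin{equation}\label{eq:fast}
\sup|\dot Bh|+\sup|B_{c_0+h}-B_0|\le C\omega(h)^{2\gamma}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$, and put $\theta=\theta_0(x)$, $\theta'=\theta_{c_0+h}(x)$, and $\varepsilon=|\theta'-\theta|$. Let $t=B(\theta')-B(\theta)=O(\varepsilon)$ and $H_x^2=\int(\sqrt{f_{\theta'}}-\sqrt{f_\theta})^2$.

(a) The four components of $\nabla Q(\cdot;\theta)$ are linearly independent on $[1/4,3/4]$. Indeed, a relation $p^T\nabla Q=0$ extends analytically to $(0,1)$, and its derivative in $u$ is
\[
u^{a-1}(p_3\log u-p_2)+(1-u)^{b-1}(p_4\log(1-u)-p_2)=0 .
\]
The second term is analytic at $0$, so $p_3=0$. Likewise $p_4=0$, and then $p_2=p_1=0$. For $u\in[1/4,3/4]$, the two distribution functions differ at $Q(u;\theta)$ by $-(\theta'-\theta)^T\nabla Q/Q'+O(\varepsilon^2)$. This difference is at most $H_x$ in absolute value. Compactness of $\Theta$ now gives $\varepsilon\le CH_x$.

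Next we show that $\rho_e(t)\le CH_x^2$ for $e=(-,x)\in\ce$. If $|t|\le\varepsilon^2$, this follows from \eqref{eq:rho}. Assume $|t|>\varepsilon^2$.

For $a>3/4$, direct integration gives $\rho_e(t)\le3|t|^{1/\bar a}$. One of the two laws puts mass at least $\kappa|t|^{1/\bar a+C\varepsilon}$ outside the support of the other. This mass is at most $H_x^2$, and $|t|^{C\varepsilon}\ge\varepsilon^{2C\varepsilon}\ge\kappa$, which gives the claim.

For $a\le3/4$ and $y=Q(u;\theta)$ with $u\le1/2$, we have
\[
\min(1,t^2/z^2)\le C\Bigl(\sqrt{f_{\theta'}(y)/f_\theta(y)}-1\Bigr)^2+C\varepsilon^2u^{-4/5}.
\]
If $u>\kappa_0$ or $\varepsilon>\kappa_0u^{2/5}$, the last term suffices. If $t\ge z$, then $f_{\theta'}(y)=0$ and the first term suffices. Otherwise we use \eqref{eq:split}, Lemma~\ref{lem:local}(a) and (c), and $(\sqrt r-1)^2\ge\kappa\min(1,\log^2r)$. Integration over $u\le1/2$ gives the claim.

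Finally, $t=\dot Bh+O(|h|^2)$ and $\int|\theta_h|^2\D P_X\ge\kappa|h|^2$. Integration over $x$, together with \eqref{eq:rho}, proves (a).

(b) Choose $h_1,\dots,h_d$ in the compact set $\{\omega\le\delta\}$ with the largest absolute determinant, as in Auerbach's lemma. By Cramer's rule, every point of the set has coordinates in $[-1,1]$ in this basis. The supremum in $E_\delta$ is thus at most $\sum_j|\dot Bh_j|$, and \eqref{eq:rho} gives $P\varphi(E_\delta)\le C\delta^2$.

For the envelope, note that $|g_c|\le|l_c-l_0|$ and $-\log2\le g_c\le(l_c-l_0)^+$. There are three cases.
\begin{itemize}
\item If $\varepsilon>\kappa_0u^{2/5}$, then $E_\delta\ge\kappa u^{-1/20}$, while $|g_c|\le C|\log u|$ always holds.
\item If $\varepsilon\le\kappa_0u^{2/5}$ and $|t|/z\le\kappa_0$, Lemma~\ref{lem:local}(a) gives $|g_c|\le C\min(1,E_\delta)$.
\item If $\varepsilon\le\kappa_0u^{2/5}$ and $|t|/z>\kappa_0$, Lemma~\ref{lem:local}(a) and (b) give $l_c-l_0\le C+C\log(1+|t|/z)$ for $t<z$. The bound extends to $t=z$ by continuity and is trivial for $t>z$.
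\end{itemize}
Since $|t|/z\le CE_\delta$, each case gives the stated envelope.

(c) By Fatou's lemma, every limit point of the bounded sequence $\sqrt Nh_N$ lies in $V$. By \eqref{eq:rho}, the $L^{1/\gamma}$ norm of $\dot Bh$ on the part $\{\alpha\ge\gamma\}$ of the side is at most $\omega(h)^{2\gamma}$. By \eqref{eq:Bdot}, $\alpha^2\dot Bh$ is analytic in $x$. So this is a norm on the finite-dimensional space of functions $\dot Bh$ on the side, and it is equivalent to the supremum norm. With $B_{c_0+h}-B_0=\dot Bh+O(|h|^2)$, this proves \eqref{eq:fast}.
\end{proof}

To treat $\hat c$ and $\hat c^*$ together, we now let the weights $W_i$ be either all equal to one or multinomial, and we insert them in the sums defining $\sL$ and $Z_N$. A \emph{sample point} is a $\xi_i$ with $W_i\ge1$. Probabilities refer to data and weights jointly. For integrable $g$ and either choice of weights, $N^{-1}\sum W_ig(\xi_i)$ has mean $Pg$ and converges to it in probability, and $\max_i|g(\xi_i)|=o_P(N)$.

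\begin{lemma}\label{lem:rate}
Assume (i)--(iii), and let $c\in\cc$ be random with $\sL(c)\ge\sL(c_0)-1$. Then $H(c)=O_P(N^{-1/2})$, and the maximum of $(l_0-l_c)^+$ over the sample points is $O_P(1)$. With unit weights, $\Pp(H(c)>t)\le Ce^{-\kappa Nt^2}$.
\end{lemma}

\begin{proof}
The map $c\mapsto q_c(x,y)$ is continuous at any given $c$ for almost all $(x,y)$ \cite[Lemma~1]{ZS21}. So $H$ is continuous by Scheff\'e's lemma. For small $\delta$, the set $\{c'\in\cc:H(c')\le\delta\}$ therefore lies near $\cc_0$. Apply Lemma~\ref{lem:hell} at each point of $\cc_0$. The functions $g_{c'}$ with $H(c')\le\delta$ then have an envelope
\[
G=C_1\log(1+E),\qquad P\varphi(E)\le C\delta^2 .
\]
For larger $\delta$, the same holds with $E=u^{-9/20}$. With $K=4C_1$ we have $(e^{G/K}-1)^2\le\varphi(E)$, so
\begin{equation}\label{eq:mom}
PG^p\le Cp!\,K^p\delta^2\qquad(p\ge2).
\end{equation}

By \eqref{eq:GLD}, the subgraphs of $g_{c'}$, $c'\in\Rr^d$, form a definable family in the real field with exponentiation. This structure is o-minimal \cite{Wilkie}, and definable families in o-minimal structures are VC classes \cite{Laskowski}. For a VC-subgraph class with envelope $G$ and an independent sample from any law $P'$,
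\[
\Ee\sup_g\Bigl|\sum_i(g(\xi_i)-P'g)\Bigr|\le C(NP'G^2)^{1/2},
\]
where $C$ depends only on the VC index \cite[Theorems 2.6.7 and 2.14.1]{vdVW}. We use this with $P$ and, for multinomial weights, also conditionally with the empirical law. It gives
\[
\Ee\,\Xi_\delta\le C\sqrt N\delta,\qquad \Xi_\delta=\sup_{c'\in\cc,\,H(c')\le\delta}\Bigl|\sum_iW_i(g_{c'}(\xi_i)-Pg_{c'})\Bigr| .
\]
For unit weights, we add Yurinskii's martingale argument \cite{Yur}. The $i$th increment of the Doob martingale of $\Xi_\delta$ is bounded by $G(\xi_i)+PG$. By \eqref{eq:mom},
\begin{equation}\label{eq:mgf}
\Ee\exp\bigl(s(\Xi_\delta-\Ee\,\Xi_\delta)\bigr)\le\exp(CN\delta^2s^2)\qquad(0\le s\le1/(4K)).
\end{equation}

We now use the standard inequalities $2g_c\ge l_c-l_0$ and $Pg_c\le-H(c)^2/16$; see \cite[Section~4.1]{vdG}. If $\delta<H(c)\le2\delta$ and $N\delta^2\ge16$, they imply $\Xi_{2\delta}\ge N\delta^2/32$. This event has probability at most $C/(\sqrt N\delta)$. For unit weights and large $N\delta^2$, \eqref{eq:mgf} improves the bound to $e^{-\kappa N\delta^2}$. Summing over $\delta=2^jt$, $j\ge0$, proves both statements on $H(c)$. Bounded values of $Nt^2$ are absorbed in $C$.

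Finally, on the event $H(c)\le R/\sqrt N$,
\[
\sum_iW_i(2g_c-l_c+l_0)(\xi_i)\le2\Xi_{R/\sqrt N}+1=O_P(1).
\]
All terms are nonnegative and $g_c\ge-\log2$. This bounds $l_0-l_c$ at every sample point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The set $\cc_0$ was described above. Lemma~\ref{lem:hell}(a) gives $\dist(c,\cc_0)\le CH(c)$ near $\cc_0$. Continuity of $H$ and compactness extend this to all of $\cc$. Lemma~\ref{lem:rate} then gives \eqref{eq:exp}. Under (iv), $\omega(\hat c-c_0)=O_P(N^{-1/2})$, and \eqref{eq:fast} gives the rate for the endpoints.
\end{proof}

\subsection{Expansion of the likelihood}

Let $k=\partial_t\Lambda(0,\theta_0(X))=Q''/Q'^2$ if $e\in\ce$, and $k=0$ otherwise. Put
\[
\Gamma=u^{-9/20}+z^{-1}\sup_{v\in V,\,|v|\le1}|\dot Bv(e)| .
\]
The definition of $V$ gives $P\Gamma^2<\infty$.

\begin{lemma}\label{lem:score}
Assume (i)--(iii). Then $k$ and $\dot l$ are integrable. For unit vectors $v,v'\in V$, we have $|\dot lv|\le C\Gamma$ and $|\ddot l[v,v']|\le C(\Gamma^2+|k|)$. For $w\in\Rr^d$,
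\begin{equation}\label{eq:Bartlett}
P\dot lw=\nu(\dot Bw),\qquad P\ddot l[v,v']=-v^TIv'+\nu(\ddot B[v,v']).
\end{equation}
Moreover, $P\dot l_V=0$, and $I$ is positive definite on $V$.
\end{lemma}

\begin{proof}
We have $|k|\le C+C|a-1|u^{a-2}(1+u^{a-1})^{-2}$. The last term is $C$ times the absolute derivative of the monotone function $(1+u^{a-1})^{-1}\in[0,1]$. Hence $P|k|<\infty$. The integrability of $\dot l$ and the two bounds follow from \eqref{eq:split} and Lemma~\ref{lem:local}(a).

Fix $x$, and let $F$ be the conditional distribution function. Differentiating $F(Q(u))=u$ in $c$ gives
\[
\dot Fw=-q_0\dot Qw,\qquad \ddot F[v,v']=-q_0\ddot Q[v,v']+(\dot lv')(\dot Fv)-q_0(\dot Q'v)(\dot Fv').
\]
Since $\partial_y\dot F=q_0\dot l$ and $\partial_y\ddot F=q_0(\ddot l+\dot l\dot l^T)$, it suffices to find the limits at the two ends of the support. By \eqref{eq:Q2}, as $u\to0$, the terms $q_0\dot Q$ and $q_0\ddot Q$ tend to the endpoint density times $\dot B$ and $\ddot B$, respectively. They tend to zero if $e\notin\ce$.

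The last two terms of $\ddot F$ are $O(u\Gamma^2)$, because $|\dot Fv|\le Cu\Gamma$ and $|q_0\dot Q'v|\le C|\log u|$. For $\mu$-almost every $e$, either $\alpha(e)<1/2$ or $\dot Bv(e)=0$ for all $v\in V$. In both cases $u\Gamma^2\to0$, as it does off $\ce$. Integration over $x$ gives \eqref{eq:Bartlett}.

For $v\in V$ we have $\dot Bv=0$ $\nu$-almost everywhere, so $P\dot l_V=0$. If $v^TIv=0$, then for almost every $x$ the function $\dot Fv$ is constant in $y$ and tends to zero at the ends. So $\dot Qv\equiv0$. The linear independence shown in the proof of Lemma~\ref{lem:hell}(a) gives $\theta_v(x)=0$, and hence $v=0$.
\end{proof}

The motion of the endpoints may contribute to $\sL(c)-\sL(c_0)$ in a complicated way when $1/2\le\alpha<1$. We avoid computing this contribution by comparing two points for which it is asymptotically the same. Put $\sM_N(v)=Z_N^Tv-\frac12v^TIv$.

\begin{lemma}\label{lem:exp}
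Assume (i)--(v). Let $c=c_0+h\in\cc$ be random with $\sL(c)\ge\sL(c_0)-1$, and let $\bar v$ be the projection of $\sqrt Nh$ onto $V$. Let
\[
c'=c+\Delta,\qquad\Delta=v/\sqrt N+w/N,
\]
where $v\in V$ and $w\in\Rr^d$ are random and $O_P(1)$. Suppose that, with probability tending to one, $B_{c'}(e)-B_0(e)\le z$ at all sample points with $e\in\cj$. Then
\[
\sL(c')-\sL(c)=\sM_N(\bar v+v)-\sM_N(\bar v)+N\nu(B_{c'}-B_c)+o_P(1).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:hell} and~\ref{lem:rate}, we may work on the event where $\sqrt N\omega(h)$, $|v|$, and $|w|$ are at most a constant $R$. There, $\sqrt Nh=\bar v+o(1)$. Constants may now depend on $R$. Put
\[
A_1=N^{-1/2}\Gamma+(Nz)^{-1},\qquad A_2=A_1+E_{R/\sqrt N}.
\]
By \eqref{eq:rho} and Lemma~\ref{lem:hell}(b), $NP\varphi(A_2)\le C$. Let $\tilde c$ and $c_0+\tilde h$ lie in the triangle with vertices $c_0,c,c'$. Since $\dot B_{\tilde c}=\dot B+O(N^{-1/2})$,
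\begin{equation}\label{eq:A}
\begin{split}
|\Delta|u^{-2/5}+|\dot B_{\tilde c}\Delta|/z&\le CA_1,\\
|\tilde h|u^{-2/5}+\bigl(|\dot B_{\tilde c}\tilde h|+|B_{\tilde c}-B_0|\bigr)/z&\le CA_2 .
\end{split}
\end{equation}
By Lemma~\ref{lem:score},
\begin{equation}\label{eq:lin}
\sum_iW_i\dot l(\xi_i)\Delta=Z_N^Tv+\nu(\dot Bw)+o_P(1).
\end{equation}
It remains to sum the remainders $\mathsf r=l_{c'}-l_c-\dot l\Delta$. Fix a small $\beta>0$, and call a sample point \emph{extreme} if $A_2>\beta$. We consider three groups of points.

\emph{Points with $u\ge\beta$.} For large $N$, none of them is extreme. On this set the Hessian of $l$ is bounded and uniformly continuous near $c_0$. By Taylor's formula and the law of large numbers, the weighted sum of the remainders is
\[
P\bigl(\ddot l\,1_{\{u\ge\beta\}}\bigr)[v,\bar v+v/2]+o_P(1).
\]
As $\beta\to0$, this bilinear form converges to $P\ddot l$ on $V\times V$, by Lemma~\ref{lem:score}.

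\emph{Nonextreme points with $u<\beta$.} By \eqref{eq:A}, Lemma~\ref{lem:local}(a) applies on the whole triangle. In the chain rule for $\ddot l_{\tilde c}[\Delta,\tilde h]$, the terms with second derivatives of $\Lambda$ are at most $CA_1A_2$. The remaining term is $\partial_t\Lambda\cdot\ddot B_{\tilde c}[\Delta,\tilde h]$, where $|\partial_t\Lambda-k|\le CA_2/z$ and $|\ddot B_{\tilde c}[\Delta,\tilde h]|\le C/N$. Hence
\[
|\mathsf r|=\Bigl|\int_0^1\!\!\int_0^1\ddot l_{c_0+s(h+\tau\Delta)}[\Delta,h+\tau\Delta]\,\D s\,\D\tau\Bigr|\le CA_1A_2+\frac{C|k|}N .
\]
The right side is a fixed function of the observation. Since $z\ge\kappa u$, we have $NP\min(\beta^2,(Nz)^{-2})\le C\beta$. By the Cauchy--Schwarz inequality, the weighted sum of these bounds over the group has mean at most
\[
C\bigl(P\Gamma^21_{\{u<\beta\}}+\beta\bigr)^{1/2}+CP|k|1_{\{u<\beta\}} .
\]
This tends to zero with $\beta$, uniformly in $N$.

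\emph{Extreme points.} Their total weight has mean at most $C/\beta^2$. Also $\max_i\Gamma(\xi_i)=o_P(\sqrt N)$ and $\max_i|\dot l(\xi_i)|=o_P(N)$, so $\max_i|\dot l(\xi_i)\Delta|=o_P(1)$. It thus suffices to show that $l_{c'}-l_c=o_P(1)$ uniformly over the extreme points. With probability tending to one, they all have $e\in\ce$ and $z\le C_\beta N^{-1/2}$. On jump sides they have $z\le C_\beta/N$, by \eqref{eq:fast} with $\gamma=1$.

Consider first a side that is not a jump side. By (v), $\alpha$ is bounded away from $1$ there. So $1/z$ is integrable on this side, and $\max A_1=o_P(1)$ over its sample points. Put $t=B_c(e)-B_0(e)$. We have $t<z$ because $l_c>-\infty$. Lemma~\ref{lem:local} applies because $\max_iN^{-1/2}u_i^{-2/5}=o_P(1)$, and it gives
\[
l_c-l_0=(1/a_c-1)\log(1-t/z)+O(1),\qquad 1/a_c-1\ge\kappa .
\]
Lemma~\ref{lem:rate} now shows that $z/(z-t)=O_P(1)$ uniformly. By Lemma~\ref{lem:local}(b), the level $u_c$ of the point under $c$ satisfies $u/u_c=O_P(1)$. Moreover $u_c\le1/2$, since $z-t\to0$. We apply Lemma~\ref{lem:local}(a) again, now at the base parameter $\theta_c(x)$ and the level $u_c$, and obtain
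\[
|l_{c'}-l_c|\le C\Bigl(|\Delta|u_c^{-2/5}+\frac{|B_{c'}-B_c|}{z-t}\Bigr)\le O_P(1)A_1=o_P(1).
\]

Consider next a jump side. The expected number of observations with $z\le C_\beta/N$ and $\alpha\le1+\beta'$ converges to $C_\beta\,\nu\{\alpha\le1+\beta'\}$, by bounded convergence. This limit tends to zero with $\beta'$. Every other extreme point lies in both supports, at distance $O(1/N)$ from the endpoints, and both shapes exceed $1+\beta'/2$ there. By \eqref{eq:GLD}, $l_c$ and $l_{c'}$ both equal $\eta_0(x)+o(1)$ at such points.

Letting $N\to\infty$ and then $\beta\to0$, we find $\sum W_i\mathsf r(\xi_i)=P\ddot l[v,\bar v+v/2]+o_P(1)$. The lemma follows from \eqref{eq:Bartlett}, \eqref{eq:lin}, and the expansion
\[
N(B_{c'}-B_c)=\dot Bw+\ddot B[v,\bar v+v/2]+o(1)\quad\text{on }\cj,
\]
which holds because $\dot Bv=0$ on $\cj$.
\end{proof}

\subsection{Limit distribution of the estimator}

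Assume (i)--(v). Let $\cg$ be the finite-dimensional space spanned by $\cR$ and the functions $S(v)$, with the supremum norm on $\cj$. For $g_0\in\cg$, let $\Upsilon_\Pi(g_0)$ be the value of \eqref{eq:LP} with $g_0$ in place of $S(v)$. Adding a constant to $\eta$ shows, by \eqref{eq:Bdot}, that $\cR$ contains the strictly positive function $g_+=e^{-\eta_0}/\alpha$. If $\cj$ is empty, all statements on $\Upsilon$ are trivial.

\begin{lemma}\label{lem:LP}
There are sets $O_1,\dots,O_n\subset\cj$ of positive $\nu$-measure with the following property. Let $\Pi$ be locally finite, and suppose that
\[
T(\Pi)=\max_j\min\{t:(e,t)\in\Pi,\ e\in O_j\}<\infty .
\]
\begin{enumerate}[label=(\alph*)]
\item $\Upsilon_\Pi$ is finite and Lipschitz, with a constant that does not depend on $\Pi$.
\item $\Upsilon_\Pi(g_0)$ is attained at some $g$ with $\|g\|\le C(T(\Pi)+\|g_0\|)$. It does not change if points of $\Pi$ above this height are deleted.
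\item If $g_0\notin\cR$, then $\Upsilon_\Pi(\tau g_0)\to-\infty$ as $|\tau|\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\in\cg$, the function $\alpha^3g$ is analytic in $x$ on each side. Each jump side has positive $\nu$-measure, because $\cd$ is the support of $P_X$. So a nonzero $g$ does not vanish $\nu$-almost everywhere. Thus either $\nu(g)<0$, or $g$ has a positive infimum on some set of positive $\nu$-measure. Both properties persist in a neighborhood of $g$. Compactness of the unit sphere gives sets $O_j$ such that
\[
\kappa\|g\|\le\max\Bigl\{-\nu(g),\ \max_j\inf_{O_j}g\Bigr\}\qquad(g\in\cg).
\]
Every feasible $g$ therefore satisfies
\begin{equation}\label{eq:coer}
\kappa\|g\|\le\max\{-\nu(g),T(\Pi)\},
\end{equation}
so $\Upsilon_\Pi$ is bounded above. If $g$ is feasible for $g_0$, then $g+g_1-C\|g_1\|g_+$ is feasible for $g_0+g_1$. Since $0$ is feasible for $g_0=0$, this proves (a) and the bound $\Upsilon_\Pi(g_0)\ge-C\|g_0\|$.

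By \eqref{eq:coer}, the supremum may then be restricted to $\|g\|\le C(T(\Pi)+\|g_0\|)$, where we take $C\ge1$. Deleting higher points leaves $T$ unchanged, so the same restriction applies afterwards, and the deleted constraints hold automatically. This proves (b). In (c), every $g\in\tau g_0+\cR$ has norm at least $|\tau|\dist(g_0,\cR)$, and \eqref{eq:coer} gives the claim.
\end{proof}

Let $\Pi_N$ consist of the pairs $(e,Nz)$ of the sample points with $e\in\cj$. Put $\Psi_N=\Psi_{\Pi_N}$, with $\Psi_N=0$ if $T(\Pi_N)=\infty$. We regard $\Psi_N$ as a continuous function on $V$, with locally uniform convergence. When both kinds of weights appear together, a star marks the multinomial version. The next lemma is the familiar Poisson approximation for extremes; compare \cite{Knight,CH}.

\begin{lemma}\label{lem:joint}
The sequences $T(\Pi_N)$, $T(\Pi_N^*)$, and $\Psi_N^*$ are tight, and $\Psi_N\xrightarrow{d}\Psi_\Pi$. The pair $(Z_N,Z_N^*-Z_N)$ converges to two independent $\cn(0,I)$ vectors, and it is asymptotically independent of $(\Psi_N,\Psi_N^*)$.
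\end{lemma}

\begin{proof}
Fix $K$. For large $N$, the mean measure of $\Pi_N$ on $\cj\times[0,K]$ has a density with respect to $\mu(\D e)\D t$, namely the value of $q_0$ at distance $t/N$ from the endpoint. It converges boundedly to the endpoint density. The restriction of $\Pi_N$ consists of a binomial number of independent points, so it converges in total variation to the restriction of $\Pi$. Hence $T(\Pi_N)$ is tight. With probability tending to one, at least $N/2$ multinomial weights are positive, and the weights are independent of the data. So $T(\Pi_N^*)$ is tight as well.

By Lemma~\ref{lem:LP}, $\Psi_N$ and $\Psi_N^*$ are tight. On a given ball they are determined by the points with $t\le K$, outside an event whose limiting probability is small for large $K$. This gives $\Psi_N\xrightarrow{d}\Psi_\Pi$.

Now condition on the indices, values, and weights of the observations with $e\in\cj$ and $Nz\le K$. Their number and total weight are $O_P(1)$, so they contribute $o_P(1)$ to $Z_N$ and $Z_N^*$. The other observations are independent, with the law $P$ conditioned on an event of probability $1-O(1/N)$, and they carry multinomial weights with $N-O_P(1)$ trials. Under this law, $\dot l_V$ has mean $o(N^{-1/2})$ by the Cauchy--Schwarz inequality. Its covariance tends to $I$, and its square is uniformly integrable. Lindeberg's theorem, applied to the sample and then conditionally to the resample, gives the stated normal limit. The limit does not depend on the conditioning, which proves the asymptotic independence.
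\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The first part of the argument holds for both kinds of weights. Put $\hat h=\hat c-c_0$, and let $\hat v$ be the projection of $\sqrt N\hat h$ onto $V$. By Lemmas~\ref{lem:hell} and~\ref{lem:rate}, $\sqrt N\hat h=\hat v+o_P(1)=O_P(1)$, and $N\dot B\hat h=O_P(1)$ on $\cj$. Thus
\[
\hat g:=N(B_{\hat c}-B_0)|_\cj=N\dot B\hat h+S(\hat v)+o_P(1).
\]
Since $\sL(\hat c)>-\infty$, the function $\hat g$ lies below the points of $\Pi_N$. Subtracting $o_P(1)g_+$ from $N\dot B\hat h+S(\hat v)$ therefore gives a feasible function, and
\[
\nu(\hat g)\le\Psi_N(\hat v)+o_P(1).
\]

Let $v'\in V$ be random and $O_P(1)$, and let $g'=O_P(1)$ attain $\Psi_N(v')$. Fix $\varepsilon>0$, and choose $w=O_P(1)$ with
\[
\dot Bw=g'-S(v')-N\dot B\hat h-\varepsilon g_+\quad\text{on }\cj .
\]
This is possible because the right side belongs to $\cR$. For $c'=\hat c+(v'-\hat v)/\sqrt N+w/N$, we obtain
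\[
N(B_{c'}-B_0)|_\cj=g'-\varepsilon g_++o_P(1).
\]
With probability tending to one, this function lies below $\Pi_N$ and $c'\in\cc$. We apply Lemma~\ref{lem:exp}, use $\sL(c')-\sL(\hat c)\le r_N$, and let $\varepsilon\to0$. The result is
\begin{equation}\label{eq:argmax}
\sM_N(v')+\Psi_N(v')\le\sM_N(\hat v)+\Psi_N(\hat v)+o_P(1).
\end{equation}

Take unit weights, and let $(Z,\Psi,v_\infty)$ be a subsequential limit in distribution of $(Z_N,\Psi_N,\hat v)$. By Lemma~\ref{lem:joint}, $\Psi$ has the law of $\Psi_\Pi$ and is independent of $Z$. Define the convex function
\[
\Phi_\Psi(\zeta)=\sup_{v\in V}\bigl\{\zeta^Tv-\tfrac12v^TIv+\Psi(v)\bigr\},\qquad\zeta\in V.
\]
Using \eqref{eq:argmax} for $v'$ in a countable dense set shows that $v_\infty$ attains $\Phi_\Psi(Z)$. Since $Z$ has a positive density on $V$, almost surely $\Phi_\Psi$ is finite almost everywhere. By convexity, it is then finite everywhere and differentiable almost everywhere. Every maximizer is a subgradient. Hence the maximizer is almost surely unique, and
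\begin{equation}\label{eq:grad}
v_\infty=\nabla\Phi_\Psi(Z).
\end{equation}
This identifies all subsequential limits and proves \eqref{eq:limit}.

Finally, $V$ contains the direction with $\theta_v=(0,1,-a_0,-b_0)$, for which $\dot Bv=0$. So $Z\ne0$ almost surely. Lemma~\ref{lem:LP}(a) gives
\begin{equation}\label{eq:Psilow}
\Psi(v)\ge\Psi(0)-C|v|^2,
\end{equation}
so $v=0$ is not a maximizer when $Z\ne0$.
\end{proof}

\subsection{Consistency of the bootstrap}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Suppose that $c_0$ is flat. Then $\Psi_N$ is constant in $v$. With $v'=\Sigma Z_N$, \eqref{eq:argmax} becomes
\[
\tfrac12(\hat v-\Sigma Z_N)^TI(\hat v-\Sigma Z_N)\le o_P(1).
\]
This proves (b) for both kinds of weights. Consequently,
\[
\sqrt N(\hat c^*-\hat c)=\Sigma N^{-1/2}\sum_i(W_i-1)\dot l_V(\xi_i)+o_P(1).
\]
The bootstrap is consistent for the mean of a square-integrable vector \cite{BF}, so (c) follows. The normal limit follows from (b), and the moments converge by \eqref{eq:exp}.

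Conversely, assume (b) or (c). We deduce flatness in three steps. The first step turns bootstrap consistency into an invariance property of the limit, an idea found in other settings in \cite{Beran,FS}.

\emph{Step 1: $\Phi_\Psi$ is almost surely real-analytic.} Under (b), \eqref{eq:grad} gives $\nabla\Phi_\Psi(\zeta)=\Sigma\zeta$ almost everywhere, and the claim follows.

Under (c), pass to a subsequence along which $(Z_N,Z_N^*-Z_N,\Psi_N,\Psi_N^*)$ converges to $(Z,Z',\Psi,\Psi')$, jointly with the two rescaled estimators. By Lemma~\ref{lem:joint}, the three elements $Z$, $Z'$, and $(\Psi,\Psi')$ are independent. The argument for \eqref{eq:grad} applies to both estimators. So the limit of $\sqrt N(\hat c^*-\hat c)$ is
\[
D=\nabla\Phi_{\Psi'}(Z+Z')-\nabla\Phi_\Psi(Z).
\]
By (c), the law of $\sqrt N(\hat c^*-\hat c)$ given the data converges in probability to the nonrandom law of $v_\infty$. Hence $D$ has this law and is independent of $(Z,\Psi)$. Both $D$ and $\nabla\Phi_\Psi(Z)$ are integrable, by \eqref{eq:exp}. Conditioning on $(Z,\Psi)$ gives, almost surely and for almost every $\zeta$,
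\[
\nabla\Phi_\Psi(\zeta)=\int_V\Ee\bigl[\nabla\Phi_{\Psi'}(y)\mid\Psi\bigr]\,\phi(y-\zeta)\,\D y-\Ee D,
\]
where $\phi$ is the density of $\cn(0,I)$ on $V$. Up to a Gaussian factor in $\zeta$, the integral is a two-sided Laplace transform. It converges absolutely for almost every $\zeta$, hence for all $\zeta$ by convexity, and so it is analytic. Since $\Phi_\Psi$ is locally Lipschitz, it is analytic too.

\emph{Step 2: $\Psi$ is almost surely differentiable.} By \eqref{eq:Psilow}, $\Phi_\Psi(\zeta)\ge\Psi(0)+\kappa|\zeta|^2$. So $\nabla\Phi_\Psi$ maps onto $V$, and $\Phi_\Psi$ is not affine on any line. By analyticity it is not affine on any segment, so it is strictly convex. Its convex conjugate $\Phi_\Psi^\star$ is therefore finite and differentiable \cite[Theorem~26.3]{Rock}.

The expression maximized in $\Phi_\Psi(\zeta)$ is continuous in $v$ and at most $\max_{|\zeta'-\zeta|\le1}\Phi_\Psi(\zeta')-|v|$. So the supremum is attained, necessarily at $v=\nabla\Phi_\Psi(\zeta)$. Every $v\in V$ arises in this way. Hence $\Psi(v)=\frac12v^TIv-\Phi_\Psi^\star(v)$, which is differentiable.

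\emph{Step 3: $c_0$ is flat.} Fix $v\in V$, and put $\psi_\Pi(\tau)=\Upsilon_\Pi(\tau S(v))$ for $\tau\in\Rr$. By Lemma~\ref{lem:LP}(b), on a bounded interval this is the value of a linear program with finitely many constraints, whose right sides are affine in $\tau$. So $\psi_\Pi$ is piecewise affine. For $\tau>0$, it equals $\Psi_\Pi(\sqrt\tau v)$, which is differentiable by Step~2. Hence $\psi_\Pi$ is almost surely affine on $[0,\infty)$.

Choose $K$ with $g_1=S(v)+Kg_+\ge0$, and let
\[
\Pi^{(n)}=\{(e,t+ng_1(e)):(e,t)\in\Pi\}.
\]
This process has the law of $\Pi$ conditioned to have no point below the graph of $ng_1$, an event of probability $e^{-n\nu(g_1)}>0$. So $\psi_{\Pi^{(n)}}$ is also almost surely affine on $[0,\infty)$. But
\[
\psi_{\Pi^{(n)}}(\tau)=n\nu(g_1)+\psi_\Pi(\tau-n).
\]
Thus $\psi_\Pi$ is almost surely affine on $[-n,\infty)$ for every $n$, and hence on $\Rr$. An affine function cannot tend to $-\infty$ in both directions. Lemma~\ref{lem:LP}(c) gives $S(v)\in\cR$.
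\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
If $\cj$ is empty, as in (a), there is nothing to prove. In (b), let $v\in V$. On a lower jump side, \eqref{eq:Bdot} and analyticity give
\begin{equation}\label{eq:ker}
e^{\eta_0}a_0^2m_v+a_0\eta_v+a_v=0\qquad\text{on }\Rr^M,
\end{equation}
and the analogous identity holds on an upper jump side.

If $\eta_0$ is nonconstant, then $e^{\eta_0}$ is not a rational function, so $m_v=0$. If $\eta_0$ is constant, then so is $\eta_v$; if in addition some jump side has a nonconstant shape, comparing degrees in \eqref{eq:ker} again gives $m_v=0$. In both situations $a_v=-a_0\eta_v$ on a lower jump side and $b_v=-b_0\eta_v$ on an upper one. The degree assumption then forces $\eta_v$ to be constant.

Consider the curve $c(\tau)$ that multiplies the shape of each jump side by $e^{-\tau\eta_v}$ and moves all other components linearly with velocity $v$. It has $c'(0)=v$ and keeps $B$ fixed on $\cj$. Differentiating twice gives $2S(v)=-\dot Bc''(0)|_\cj\in\cR$.

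In the remaining situation, $\eta$ and the shapes of all jump sides have constant expansions. By \eqref{eq:ker}, $m_v$ is constant, so $S(v)$ is constant on each jump side. Varying each of these shapes separately shows that such functions belong to $\cR$.
\end{proof}

\subsection{The critical shape}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Here $\ce$ is the lower side, $\dot Bh=h_1+h_2+h_3$, and $V=\ker\dot B$. The measure $\nu$ has mass $1/2$. Since $v_3$ does not vanish identically on $V$, we have $\sigma^2>0$. Conditions (i)--(iv) hold. By Lemma~\ref{lem:rate} and \eqref{eq:fast} with $\gamma=1$, the estimator has the form
\[
c'=c_0+v/\sqrt N+(w,0,0,0)/N,\qquad v\in V,\quad v,w=O_P(1),
\]
with $B_{c'}\le Y_{(1)}$, the smallest response. Note that $v_3=\sqrt N(a_{c'}-1)$.

For any $c'$ of this form, repeat the proof of Lemma~\ref{lem:exp} with $c=c_0$, treating the lower side as a jump side. Only the value of $l_{c'}-l_0$ at the extreme points changes. These points have $z=O(1/N)$, and \eqref{eq:GLD} gives
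\[
l_{c'}-l_0=\log\frac2{1+u'^{\,a_{c'}-1}}+o_P(1),
\]
where $u'$ is the level under $c'$. With probability tending to one, the two smallest responses are more than $N^{-2}$ apart. All points except $Y_{(1)}$ then have $u'\ge N^{-3}$, so $u'^{\,a_{c'}-1}\to1$ for them. With $u'_{(1)}$ the level of $Y_{(1)}$, we obtain
\[
\sL(c')-\sL(c_0)=\sM_N(v)+\frac N2(B_{c'}-B_0)+\log\frac2{1+(u'_{(1)})^{a_{c'}-1}}+o_P(1).
\]
The right side is at most
\[
\sM_N(v)+\frac N2(Y_{(1)}-B_0)+1_{\{v_3>0\}}\log2+o_P(1).
\]
This bound is attained up to $o_P(1)$ by choosing $w$ so that $B_{c'}=Y_{(1)}$ if $v_3>0$, and $B_{c'}=Y_{(1)}-N^{-2}$ otherwise.

Put $\zeta_N=(\Sigma Z_N)_3/\sigma$, which converges to $\zeta$ in distribution. The maximum of $\sM_N$ over $\{v\in V:v_3=\sigma t\}$ is $\sM_N(\Sigma Z_N)-(t-\zeta_N)^2/2$. Hence $\sqrt N(a_{\hat c}-1)/\sigma$ maximizes
\[
t\mapsto-\tfrac12(t-\zeta_N)^2+1_{\{t>0\}}\log2
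\]
up to $o_P(1)$. For $-\sqrt{2\log2}<\zeta_N<0$, the supremum is approached only as $t\downarrow0$. For $\zeta_N$ outside the closure of this interval, it is approached only as $t\to\zeta_N$. The two ends of the interval have limiting probability zero, and the proposition follows.
\end{proof}

\end{document}
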